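\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wT}{\widehat{\mathcal{T}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\eps}{\epsilon}
\newcommand{\smax}{\sigma^*_{\max}}
\newcommand{\smin}{\sigma^*_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[1]{\|#1\|_{\rho}}

\begin{document}

\title{Short Proofs for Row-Norm Sampling of Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhojanapalli and Sanghavi proposed sampling the entries of a third-order tensor with probabilities built from the row norms of its factors. We give short proofs of their guarantees for two problems.\\
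{\em (a) Tensor sparsification:} $O(n^{1.5}\log^3 (n)/\eps^2)$ entries give a spectral approximation. Our proof is a union bound over signed indicator vectors, and its only probabilistic tool is Markov's inequality. The original proof tacitly discards the entries of very small sampling probability. We make this step explicit and show that the theorem is false without it.\\
{\em (b) Tensor completion:} weighted alternating least squares converges to any low-rank orthogonal tensor from a good starting point. Our proof uses one identity and one application of the scalar Bernstein inequality.
\end{abstract}

\section{Introduction}

A tensor in $\R^{n\times n\times n}$ is costly to form and to store, so one would like to work with a small random set of its entries. Bhojanapalli and Sanghavi~\cite{BS} introduced sampling distributions for this purpose. Their distributions select roughly $n^{1.5}$ entries and require no incoherence.

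The distributions are simple, but the analysis is not. The sparsification theorem rests on a bound of Nguyen, Drineas and Tran~\cite{NDT} for the norm of a random tensor, and most of the difficulty lies inside that bound. Sharper bounds have appeared since, with proofs that use chaining or delicate counting. The purpose of this paper is to show that none of this machinery is needed.

\medskip\noindent{\bf Our contributions:}
\begin{itemize}
\item {\it Sparsification} (\cite[Theorem 3.1]{BS}). We prove the theorem from first principles, including the random tensor bound. The distribution, error, success probability and sample size are those of~\cite{BS}. The proof has no nets, symmetrization, dyadic classes, chaining or matrix concentration. It also allows $\log^3 n$ to be lowered to $\log^{5/2}n$. The printed algorithm needs one correction, which is already implicit in the original proof. Without it, order $n^3/\eps^2$ samples can be necessary (Claim~\ref{claim:false}).

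\item {\it Completion} (\cite[Theorem 4.1]{BS}). We measure the error in a norm that controls both its Euclidean length and its individual entries. One contraction estimate then replaces the separate arguments for convergence and for boundedness of the iterates. The dependence on the condition number drops from $\kappa^4$ to $\kappa^2$.
\end{itemize}
We do not treat the extension to noisy tensors, \cite[Theorem 5.1]{BS}.

Section~\ref{sec:back} reviews earlier work and the ideas we borrow. Sections~\ref{sec:sparse} and~\ref{sec:compl} state the two theorems. Appendix~\ref{app:conc} records two scalar inequalities, and Appendices~\ref{app:sparse} and~\ref{app:compl} contain the two proofs, which are independent of each other.

\section{Background}\label{sec:back}

\noindent{\bf Tensor sparsification:} Entrywise sampling of matrices goes back to Achlioptas and McSherry~\cite{AM}. It is well known that a rarely sampled entry can become huge after reweighting. Drineas and Zouzias~\cite{DZ} for matrices, and Nguyen, Drineas and Tran~\cite{NDT} for tensors, set such entries to zero and bound the loss in Frobenius norm. We do the same. Xia and Yuan~\cite{XY} sample the small entries uniformly instead, and obtain better rates for their different distribution.

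\medskip\noindent{\bf Norms of random tensors:} The closest earlier argument is that of~\cite{NDT}. It uses Gaussian symmetrization, Gaussian concentration, and nets for the sparse and spread parts of each test vector. The proof in~\cite{BS} applies the resulting bound to each dyadic class of sampling probabilities. The most direct route we know in the literature is to quote Boedihardjo~\cite{Bo}, whose bound implies our Lemma~\ref{lem:tensor}. Its proof uses the Slepian--Fernique inequality, generic chaining, Maurey's empirical method and Talagrand's concentration inequality. Further bounds, many of them sharp, are due to Zhou and Zhu~\cite{ZZ1,ZZ2} by the Kahn--Szemer\'edi method, Dai and Wang~\cite{DW} by chaining, Lucca and Pesenti~\cite{LP} for very sparse tensors, and Lin and Lu~\cite{LL} for identically distributed entries. Thus Lemma~\ref{lem:tensor} is not a new inequality. Our contribution is a much shorter proof, which gives up only logarithms that the sparsification theorem can afford.

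\medskip\noindent{\bf Ingredients of our argument:} Testing a norm on normalized indicator vectors, at a logarithmic loss, appears in Bollob\'as and Nikiforov~\cite{BN} and Lev~\cite{Lev} for matrices, and in Frieze and Kannan~\cite{FK} and Brubaker and Vempala~\cite{BV} for random tensors. Our version, Lemma~\ref{lem:flat}, is the standard comparison of $\ell_2$ with the Lorentz space $\ell_{2,1}$. Vectors with large support are numerous, but their small entries give better concentration. This is the entropy--concentration tradeoff of Lata{\l}a~\cite{La}, also used in~\cite{NDT}. We avoid symmetrization through a self-normalized inequality of the type proved by Bercu and Touati~\cite{BT} and Delyon~\cite{De}.

\medskip\noindent{\bf Tensor completion:} Jain and Oh~\cite{JO} analyzed alternating minimization for incoherent orthogonal tensors by viewing each update as a perturbed step of the tensor power method~\cite{AGHKT}. The proof in~\cite{BS} adapts their analysis. It has four concentration lemmas, two of which use the matrix Bernstein inequality, and it imports three lemmas from~\cite{JO}. We keep this point of view and the induction over fresh samples. Tracking Euclidean and entrywise errors together is also familiar in nonconvex completion; see, e.g.,~\cite{CLPC}.

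\medskip\noindent{\bf Notation:} Throughout, $n\ge2$, $\log$ is the natural logarithm, and $C$ stands for absolute constants. A matrix $U$ has rows $U^i$ and columns $U_l$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a tensor,
\[
\T(x,y,z)=\sum_{ijk}\T_{ijk}x_iy_jz_k,\qquad
\|\T\|=\max_{\|x\|=\|y\|=\|z\|=1}\T(x,y,z),\qquad
\|\T\|_F^2=\sum_{ijk}\T_{ijk}^2 .
\]
Thus $|\T_{ijk}|\le\|\T\|\le\|\T\|_F$. A \emph{fiber} is a set of $n$ positions obtained by fixing two of the three indices.

\section{Tensor Sparsification from Samples}\label{sec:sparse}

Let $X\in\R^{n\times N}$ be any nonzero matrix, and put
\[
\T=\sum_{l=1}^N X_l\otimes X_l\otimes X_l,\qquad S=\sum_{i=1}^n\|X^i\|^3 .
\]
The distribution of~\cite{BS} is
\begin{equation}\label{eq:p}
p_{ijk}=\frac{\|X^i\|^3\|X^j\|^3+\|X^j\|^3\|X^k\|^3+\|X^k\|^3\|X^i\|^3}{3nS^2}.
\end{equation}

\noindent{\bf Algorithm:} The parameters are a budget $m$ and a cutoff $\tau\in(0,1]$.
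\begin{itemize}
\item Put each triple $(i,j,k)$ in $\Omega$ independently, with probability $\hp_{ijk}=\min\{mp_{ijk},1\}$.
\item Set $\wT_{ijk}=\T_{ijk}/\hp_{ijk}$ if $(i,j,k)\in\Omega$ and $\hp_{ijk}\ge\tau$. Set all other entries of $\wT$ to zero.
\end{itemize}
The condition $\hp_{ijk}\ge\tau$ is the correction discussed in Section~\ref{sec:disc}.

\begin{theorem}\label{thm:sparse}
Let $\eps>0$, $\tau=n^{-1.5}\log^3n$ and $m\ge Cn^{1.5}\log^3(n)/\eps^2$. With probability at least $1-n^{-6}$,
\begin{equation}\label{eq:goal}
\|\wT-\T\|\le\eps\sqrt n\,\sum_{i=1}^n\|X^i\|^3 .
\end{equation}
The same holds with $\log^{5/2}n$ in place of $\log^3n$ in both $\tau$ and $m$.
\end{theorem}

\noindent{\bf Remarks:}

\medskip\noindent{\bf 1.} The expected size of $\Omega$ is at most $m$. The cutoff depends only on the row norms, so the algorithm still reads $X$ twice.

\medskip\noindent{\bf 2.} The proof is in Appendix~\ref{app:sparse}, and its idea is as follows. It suffices to test the error on vectors whose nonzero entries have equal magnitude. There are $n^{O(s)}$ triples of such vectors whose largest support has size $s$. For each of them the variance is at most $1/s$ times the largest sum of squares along a fiber. The two occurrences of $s$ cancel in the union bound.

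\subsection{Discussion}\label{sec:disc}

Theorem 3.1 of~\cite{BS} is printed for the tensor $R_\Omega(\T)$, which equals $\T_{ijk}/\hp_{ijk}$ on all of $\Omega$ and zero elsewhere. The last case of its proof concerns the entries with $\hp_{ijk}\le n^{-1.5}\log^3n$. There the error is bounded by the Frobenius norm of the corresponding part of $\T$, which presumes that these entries were set to zero, as they are in~\cite{NDT}. So Theorem~\ref{thm:sparse} is the statement that the original proof addresses, with the same cutoff. If every nonzero entry has $\hp_{ijk}\ge\tau$, then $\wT=R_\Omega(\T)$. In general the cutoff cannot be omitted.

\begin{claim}\label{claim:false}
For all $n\ge10$ and $m\ge1$ there is an $X\in\R^{n\times1}$ such that, with probability at least $1/2$,
\[
\|R_\Omega(\T)-\T\|\ge\tfrac12\sqrt{n^3/m}\cdot\sqrt n\,S .
\]
On this event $R_\Omega(\T)$ violates the bound~\eqref{eq:goal} whenever $m<n^3/(4\eps^2)$.
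\end{claim}

\begin{proof}
Take $X=(1,a,\dots,a)^T$. On the block $i,j,k\ge2$ we have $\T_{ijk}=a^3$ and $mp_{ijk}=ma^6/(nS^2)$. The last quantity moves continuously from $0$ to $m/n^3$ as $a$ goes from $0$ to $1$. Choose $a$ so that it equals $n^{-3}$, which means $a^3=\sqrt n\,S/\sqrt{mn^3}$. The set $\Omega$ misses the block with probability $(1-n^{-3})^{(n-1)^3}\le e^{-0.729}<1/2$. Otherwise some entry of $R_\Omega(\T)-\T$ equals $(n^3-1)a^3\ge n^3a^3/2$.
\end{proof}

\section{Tensor Completion}\label{sec:compl}

Now let $\T=\sum_{l=1}^r\sigma^*_l\,U^*_l\otimes U^*_l\otimes U^*_l$, where $U^*\in\R^{n\times r}$ has orthonormal columns and all $\sigma^*_l>0$. Put
\[
\kappa=\smax/\smin,\qquad \rho_i=\|(U^*)^i\|\le1,\qquad Z=\Big(\sum_i\rho_i^{3/2}\Big)^2 .
\]

\noindent{\bf Sampling:} For this problem the distribution of~\cite{BS} is
\begin{equation}\label{eq:p2}
p_{ijk}=\frac{(\rho_i\rho_j)^{3/2}+(\rho_j\rho_k)^{3/2}+(\rho_k\rho_i)^{3/2}}{3nZ}.
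\end{equation}
The algorithm makes $b$ iterations of $r$ updates each. As in the analysis of~\cite{BS}, the updates use independent samples, so the budget $m$ is divided among $rb$ independent batches. A batch contains each triple independently, with probability $\hp_{ijk}\ge\min\{mp_{ijk}/(rb),1\}$. Let $\delta_{ijk}$ be the indicator of this event. Let $\W_{ijk}=1/\hp_{ijk}$, or $0$ if $\hp_{ijk}=0$.

\medskip\noindent{\bf Algorithm:} One iteration of weighted alternating least squares acts on unit vectors $U_l$ and weights $\sigma_l$ as follows.
\begin{itemize}
\item For each $q\le r$, take a new batch and find the vector $w_q=w\in\R^n$ that minimizes
\[
\sum_{ijk}\delta_{ijk}\W_{ijk}\Big(\T_{ijk}-w_iU_{jq}U_{kq}-\sum_{l\ne q}\sigma_lU_{il}U_{jl}U_{kl}\Big)^2 .
\]
\item Then replace every pair $(\sigma_q,U_q)$ by $\sigma_q^+=\|w_q\|$ and $U_q^+=w_q/\|w_q\|$.
\end{itemize}
The output is $\wT=\sum_l\sigma_l\,U_l\otimes U_l\otimes U_l$. The starting point must satisfy, for all $i$ and $l$,
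\begin{equation}\label{eq:init}
\|U_l-U_l^*\|\le\frac1{100r\kappa},\qquad |U_{il}|\le2\rho_i,\qquad |\sigma_l-\sigma_l^*|\le\frac{\smax}{100r\kappa}.
\end{equation}

\begin{theorem}\label{thm:compl}
Suppose the starting point satisfies~\eqref{eq:init} and is independent of the batches. Let $b\ge1$ and $m\ge CZnr^3\kappa^2\,b\log(nb)$. With probability at least $1-n^{-6}$, the output after $b$ iterations satisfies
\[
\|\wT-\T\|\le\|\wT-\T\|_F\le2^{-b}\|\T\|_F .
\]
In particular, $b=\lceil\log_2(\|\T\|_F/\eps)\rceil$ iterations give error at most $\eps$, for $0<\eps\le\|\T\|_F/2$.
\end{theorem}

\noindent{\bf Remarks:}

\medskip\noindent{\bf 1.} The sample size in~\cite[Theorem 4.1]{BS} is $CZnr^3\kappa^4\log^2(n)\log(\|\T\|_F/\eps)$. Ours has $\kappa^2\log(nb)$ in place of $\kappa^4\log^2n$. Up to the constant it is no larger, unless more than $n^{\log n}$ iterations are run. Some dependence on $b$ is unavoidable in that extreme range. If batches of a fixed expected size can be empty, then eventually one is, and its update is undefined.

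\medskip\noindent{\bf 2.} The statement in~\cite{BS} lists only the first two conditions of~\eqref{eq:init}. The algorithm also needs starting weights, and the original proof assumes a stronger form of the third condition (\cite[Theorem C.2]{BS}). Nothing is lost by assuming it: Appendix~\ref{app:init} obtains such weights from $U$ and one extra batch.

\appendix

\section{Concentration results}\label{app:conc}

Let $\xi_1,\xi_2,\dots$ be finitely many independent real random variables with mean zero and finite variance. Appendix~\ref{app:sparse} uses only the first lemma below, a weak form of the inequalities in~\cite{BT,De}. Appendix~\ref{app:compl} uses only the second, which is classical.

\begin{lemma}\label{lem:self}
For every $t>0$, \ $\Prb\big[\sum_a\xi_a>\sum_a(\xi_a^2+\E\xi_a^2)+t\big]\le e^{-t}$.
\end{lemma}

\begin{proof}
For real $x$ we have $e^{x^2-x}\ge1-x+x^2\ge(1+x+x^2)^{-1}$, because the two quadratics have product $1+x^2+x^4$. Hence $\E e^{\xi_a-\xi_a^2}\le1+\E\xi_a^2\le e^{\E\xi_a^2}$. Multiply over $a$ and apply Markov's inequality.
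\end{proof}

\begin{lemma}[Bernstein's inequality, see {\cite[Chapter 2]{BLM}}]\label{lem:bern}
If all $|\xi_a|\le L$ and $\sum_a\E\xi_a^2\le V$, then for every $t>0$,
\[
\Prb\Big[\Big|\sum_a\xi_a\Big|>t\Big]\le2\exp\Big(-\frac{t^2/2}{V+Lt/3}\Big).
\]
\end{lemma}

\section{Proofs of Section~\ref{sec:sparse}}\label{app:sparse}

Call a vector \emph{flat} if, for some $s\ge1$, it has $s$ entries equal to $\pm1/\sqrt s$ and all its other entries are zero.

\begin{lemma}\label{lem:flat}
Every $\cH\in\R^{n\times n\times n}$ satisfies $\|\cH\|\le(1+\log n)^{3/2}\max_{x,y,z\ \mathrm{flat}}\cH(x,y,z)$.
\end{lemma}

\begin{proof}
Let $x$ be a unit vector. Order the coordinates so that $|x_1|\ge\dots\ge|x_n|$, and put $x_{n+1}=0$. Let $f_s$ be a flat vector supported on the first $s$ coordinates, with the signs of $x$. Then $x=\sum_sc_sf_s$ with $c_s=\sqrt s\,(|x_s|-|x_{s+1}|)\ge0$. By summation by parts and Cauchy--Schwarz,
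\[
\sum_sc_s=\sum_s|x_s|\big(\sqrt s-\sqrt{s-1}\big)\le\sum_s\frac{|x_s|}{\sqrt s}\le\sqrt{1+\log n}.
\]
Expand each of the three arguments of $\cH$ in this way.
\end{proof}

\begin{lemma}\label{lem:tensor}
Let $\cH\in\R^{n\times n\times n}$ have independent mean-zero entries with $\E\cH_{ijk}^2\le1$ and $|\cH_{ijk}|\le L$. With probability at least $1-n^{-6}$,
\[
\|\cH\|^2\le C\,(n+L^2\log n)\log^4n .
\]
\end{lemma}

\begin{proof}
Put $V=3n+11L^2\log n$ and $\theta=\sqrt{(\log n)/V}$.

\smallskip\noindent{\bf Fibers.} Since $e^t\le1+2t$ on $[0,1]$, each fiber $F$ has $\E\exp\big(\sum_F\cH_{ijk}^2/L^2\big)\le e^{2n/L^2}$. By Markov's inequality, $\sum_F\cH_{ijk}^2$ exceeds $2n+11L^2\log n$ with probability at most $n^{-11}$. There are $3n^2$ fibers. So, except with probability $3n^{-9}$,
\begin{equation}\label{eq:fiber}
\sum_{(i,j,k)\in F}(\cH_{ijk}^2+1)\le V\qquad\text{for every fiber }F.
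\end{equation}

\noindent{\bf Flat triples.} Fix flat vectors $x,y,z$, and let $s$ be the largest of their three support sizes. Apply Lemma~\ref{lem:self} to the variables $\theta s\,\cH_{ijk}x_iy_jz_k$. Except with probability $n^{-14s}$,
\begin{equation}\label{eq:triple}
\theta s\,\cH(x,y,z)\le\theta^2s^2\sum_{ijk}(\cH_{ijk}^2+1)\,x_i^2y_j^2z_k^2+14s\log n .
\end{equation}
A flat vector with support size at most $s$ is determined by a list of $s$ signed coordinates, with repetitions allowed. So at most $(2n)^{3s}\le n^{6s}$ triples have a given value of $s$. Hence~\eqref{eq:triple} holds for all flat triples at once, except with probability $\sum_{s\ge1}n^{-8s}\le2n^{-8}$.

\smallskip\noindent{\bf Conclusion.} Both events hold with probability at least $1-3n^{-9}-2n^{-8}\ge1-n^{-6}$. Take a flat triple in which, say, $z$ has the largest support. Then $z_k^2\le1/s$, so summing first over $k$ and using~\eqref{eq:fiber} bounds the sum in~\eqref{eq:triple} by $(V/s)\sum_{ij}x_i^2y_j^2=V/s$. Dividing by $\theta s$ gives
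\[
\cH(x,y,z)\le\theta V+\frac{14\log n}{\theta}=15\sqrt{V\log n}.
\]
Now apply Lemma~\ref{lem:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The first step is as in~\cite{BS}. Cauchy--Schwarz, followed by the AM--GM inequality in~\eqref{eq:p}, gives
\[
\T_{ijk}^2\le\|X^i\|^2\|X^j\|^2\|X^k\|^2\le nS^2p_{ijk}.
\]
Put $\eta=\sqrt n\,S/\sqrt m$. Then $\T_{ijk}^2\le\eta^2\hp_{ijk}$ whenever $\hp_{ijk}<1$.

The tensor $\T-\E\wT$ consists of the entries of $\T$ with $\hp_{ijk}<\tau$. Therefore $\|\T-\E\wT\|_F^2\le\eta^2n^3\tau$.

The tensor $\cH=(\wT-\E\wT)/\eta$ has independent mean-zero entries. They vanish unless $\tau\le\hp_{ijk}<1$, and in that case
\[
\E\cH_{ijk}^2\le\frac{\T_{ijk}^2}{\eta^2\hp_{ijk}}\le1,\qquad
|\cH_{ijk}|\le\frac{|\T_{ijk}|}{\eta\,\hp_{ijk}}\le\frac1{\sqrt\tau}.
\]
By Lemma~\ref{lem:tensor} and the triangle inequality, with probability at least $1-n^{-6}$,
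\[
\|\wT-\T\|^2\le C\,\frac{nS^2}{m}\Big(n^3\tau+n\log^4n+\frac{\log^5n}{\tau}\Big).
\]
For $\tau=n^{-1.5}\log^\alpha n$ with $\alpha\in\{5/2,3\}$, we have $\tau\le1$, and the bracket is $O(n^{1.5}\log^\alpha n)$. This proves~\eqref{eq:goal}.
\end{proof}

\section{Proofs of Section~\ref{sec:compl}}\label{app:compl}

Put $\gamma=1/(300r\kappa)$ and $K=m/(3nZrb)$. Since $\rho_j\rho_k\le1$, the middle term of~\eqref{eq:p2} gives $\hp_{ijk}\ge\min\{K\rho_j^2\rho_k^2,1\}$. The only property of the distribution that we use is the consequence
\begin{equation}\label{eq:W}
\W_{ijk}\,\rho_j^2\rho_k^2\le1/K\qquad\text{whenever }\hp_{ijk}<1 .
\end{equation}
On the space of vectors that vanish wherever $\rho_i=0$, define the norm
\[
\nr{x}=\max\Big\{\|x\|,\ \gamma\max_{i:\,\rho_i>0}\frac{|x_i|}{\rho_i}\Big\}.
\]
It satisfies $\nr{U^*_l}=1$, and $\nr{Dx}\le\|D\|\,\nr{x}$ for every diagonal matrix $D$. We measure the error of an iterate by
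\[
d(U,\sigma)=\max_l\,\max\big\{\nr{U_l-U^*_l},\ |\sigma_l-\sigma^*_l|/\smax\big\}.
\]
Condition~\eqref{eq:init} implies $d\le3\gamma$. In turn, $d\le3\gamma$ implies $|U_{il}|\le4\rho_i$, and hence $\nr{U_l}=1$.

\begin{lemma}\label{lem:step}
Fix an iterate with unit columns and $d=d(U,\sigma)\le3\gamma$. Except with probability $6n^3e^{-K\gamma^2/600}$, the next iterate is well defined and $d(U^+,\sigma^+)\le d/2$.
\end{lemma}

\begin{proof}
Fix $q$, and write $v=U_q$, $P_l=U_lU_l^T$ and $P_l^*=U_l^*(U_l^*)^T$. For a matrix $M$, define the diagonal matrices $A(M)$ and $\Delta(M)$ by
\begin{equation}\label{eq:A}
A(M)_{ii}=\sum_{jk}\delta_{ijk}\W_{ijk}M_{jk}v_jv_k,\qquad \Delta(M)=A(M)-(v^TMv)\,I .
\end{equation}
The normal equations for $w_q$ read $A(P_q)w_q=\sum_l\sigma_l^*A(P_l^*)U_l^*-\sum_{l\ne q}\sigma_lA(P_l)U_l$. Equivalently,
\begin{equation}\label{eq:identity}
A(P_q)\,(w_q-\sigma_q^*U_q^*)=\sum_l\sigma^*_l\,A(P_l^*-P_l)\,U_l^*+\sum_{l\ne q}A(P_l)\,(\sigma_l^*U_l^*-\sigma_lU_l).
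\end{equation}

With $h_l=U_l-U_l^*$ we have $P_l-P_l^*=h_lU_l^T+U_l^*h_l^T$. Apply Lemma~\ref{lem:diag} below to these two rank-one matrices and to $P_l$, for all $l$ and $q$. There are $3r^2\le3n^2$ cases. So, except with the stated probability, $\|\Delta(P_l^*-P_l)\|\le2\gamma d$ and $\|\Delta(P_l)\|\le\gamma$ in every case.

The terms $v^TMv$ are controlled by orthogonality. We have $0\le1-\ip{v}{U_q^*}^2\le d^2$, while for $l\ne q$ we have $|\ip{v}{U_l^*}|\le d$ and $|\ip{v}{U_l}|\le2d$. Therefore $A(P_q)$ has all diagonal entries at least $1-\gamma$, so $w_q$ is unique, and
\[
\|A(P_l^*-P_l)\|\le4d^2+2\gamma d\le14\gamma d\quad\text{for all }l,\qquad
\|A(P_l)\|\le4d^2+\gamma\le2\gamma\quad\text{for }l\ne q .
\]
Also $\nr{\sigma_l^*U_l^*-\sigma_lU_l}\le2\smax d$. Taking norms in~\eqref{eq:identity} gives
\[
\nr{w_q-\sigma_q^*U_q^*}\le\frac{18r\gamma\,\smax d}{1-\gamma}\le\frac{\smin d}{10}.
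\]
It follows that $|\sigma_q^+-\sigma_q^*|\le\smin d/10$, and in particular $\sigma_q^+\ge\smin/2$. Finally,
\[
\nr{U_q^+-U_q^*}\le\frac{\nr{w_q-\sigma_q^*U_q^*}+|\sigma_q^*-\sigma_q^+|}{\sigma_q^+}\le\frac{2d}5 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compl}]
For a large enough $C$, the hypothesis on $m$ gives $K\gamma^2\ge600\log(8bn^9)$. Apply Lemma~\ref{lem:step} to each iteration, conditionally on the earlier batches. Except with probability $\frac34n^{-6}$, the last iterate has $d\le3\gamma2^{-b}$. Replacing one factor at a time in each rank-one term, we get
\[
\|\wT-\T\|_F\le\sum_l\big(|\sigma_l-\sigma_l^*|+3\sigma_l^*\|U_l-U_l^*\|\big)\le4r\smax d\le2^{-b}\smin\le2^{-b}\|\T\|_F .\qedhere
\]
\end{proof}

\subsection{Supporting lemma}

\begin{lemma}\label{lem:diag}
Fix unit vectors $a,v$ with $|a_j|,|v_j|\le4\rho_j$ for all $j$, and a vector $h$ that vanishes wherever $\rho_j=0$. Let $M$ be $ah^T$ or $ha^T$, and define $\Delta(M)$ by~\eqref{eq:A}. Then $\|\Delta(M)\|\le\gamma\nr{h}$, except with probability $2ne^{-K\gamma^2/600}$.
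\end{lemma}

\begin{proof}
By symmetry and scaling, assume $M=ah^T$ and $\nr{h}=1$. Then $\Delta(M)_{ii}$ is the sum over $j,k$ of the independent mean-zero variables $(\delta_{ijk}\W_{ijk}-1)\,a_jh_kv_jv_k$. Those with $\hp_{ijk}=1$ or $\rho_j\rho_k=0$ vanish. For the others, $\delta_{ijk}\W_{ijk}-1$ has magnitude and variance at most $\W_{ijk}$. By~\eqref{eq:W} and $|h_k|\le\rho_k/\gamma$, each variable has magnitude at most $64/(K\gamma)$. Again by~\eqref{eq:W}, their variances sum to at most $(256/K)\sum_{jk}a_j^2h_k^2\le256/K$. Apply Lemma~\ref{lem:bern} with $t=\gamma$, and take a union bound over $i$.
\end{proof}

\subsection{Initial weights}\label{app:init}

This subsection is needed only when no starting weights are given. Let $v=U_l$ be a unit vector satisfying the first two conditions of~\eqref{eq:init}. With one extra batch, set
\[
\sigma_l=\sum_{ijk}\delta_{ijk}\W_{ijk}\T_{ijk}v_iv_jv_k .
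\]
Its mean is $\sum_q\sigma_q^*\ip{v}{U_q^*}^3$, which is within $2(3\gamma)^2\smax\le\gamma\smax$ of $\sigma_l^*$. We have $|\T_{ijk}|\le\smax\rho_j\rho_k$ and $\sum_{jk}\T_{ijk}^2\le(\smax)^2$. So by~\eqref{eq:W} the centered summands have magnitude at most $4\smax/K$ and total variance at most $16(\smax)^2/K$. Lemma~\ref{lem:bern} with $t=\gamma\smax$ now gives the third condition of~\eqref{eq:init} for all $l$, except with probability $2re^{-K\gamma^2/600}\le\frac14n^{-6}$. The total failure probability in Theorem~\ref{thm:compl} remains at most $n^{-6}$.

\end{document}
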